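# Constant Regret Needs Exact Accounts

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent learning dynamics keep every player's regret in an $N$-player game with $m$ actions below $\mathrm{poly}(N,\log m)$ at all horizons, given exact payoff vectors. We show that this becomes impossible when the running totals of those vectors are known only to within $\sigma$, an error that never accumulates. Every deterministic dynamics then incurs regret $\Omega(\sigma\sqrt m)$ in some two-player zero-sum game, and randomized dynamics also incur regret polynomial in $m$. If all players run the same deterministic rule, regret $\widetilde\Omega(\min\{\sigma\sqrt m,\sigma^{4/5}T^{1/5}\})$ is unavoidable at horizon $T$. For two players who observe each other's strategies, we match the $\sqrt m$ bound up to polylogarithmic factors. We also show that, with observed strategies, second-order noise shaping restores polylogarithmic regret in every finite game.

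## 1 Introduction

When all players of a game have small external regret, their average play is an approximate coarse correlated equilibrium (Hart and Mas-Colell, 2000). Against an adversary, regret grows like $\sqrt T$. In self-play it can be much smaller, because each player's payoffs are generated by learners who move slowly.

Syrgkanis et al. (2015) used optimism to obtain regret of order $T^{1/4}$. Daskalakis et al. (2021) reduced this to $\log^4T$, and Farina et al. (2022) to $\log T$. Liu, Farina and Ozdaglar (2026) removed the horizon with ECHO-OFTRL, as did Abbadi et al. (2026) independently. The best current bound is $O(\sqrt N\log m)$ (Soleymani and Piliouras, 2026; Ha and Luo, 2026). In the other direction, Tsuchiya (2026) proved that deterministic dynamics need regret $\Omega(\log m)$ in matrix games. The exponential lower bounds of Dagan et al. (2026) concern one algorithm, Optimistic Hedge with a fixed step size.

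These results assume exact feedback, but the design of ECHO-OFTRL suggests that less might suffice. Its scores come from passing a running total through a stable filter, so a bounded error in the total causes only a bounded error in the scores. Such errors arise when payoffs are rounded and the remainder is carried forward. They hide at most $O(\sigma)$ of any action's cumulative advantage, and they leave the adversarial $\sqrt T$ rate unchanged. Guarantees for corrupted feedback (Tsuchiya et al., 2025) depend on the sum of the absolute errors, which here can be linear in $T$. We therefore ask:

> *Can any dynamics keep regret below $\mathrm{poly}(N,\log m)$ when the running totals are accurate to within a constant?*

The answer is no. Table 1 compares the bounds.

**Table 1.** Individual regret with $m$ actions per player. Tildes hide powers of $\log(mT)$. Our upper bounds are shown for fixed $N$.

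| Source | Feedback | Dynamics | Regret |
|---|---|---|---|
| Liu et al. (2026) | exact | uncoupled | $O(N^{21}\log^4m)$ |
| Soleymani and Piliouras (2026) | exact | uncoupled | $O(\sqrt N\log m)$ |
| Tsuchiya (2026) | exact | deterministic | $\Omega(\log m)$ |
| Theorem 1(a) | first order | deterministic | $\Omega(\sigma\sqrt m)$ |
| Theorem 1(b) | first order | randomized | $\Omega(\sigma m^{1/4}/\log m)$ |
| Theorem 2 | first order | anonymous | $\widetilde\Omega(\min\{\sigma\sqrt m,\sigma^{4/5}T^{1/5}\})$ |
| Theorem 3(a) | first order | strategies observed | $\widetilde O(1+\min\{\sigma\sqrt{m^{N-1}},\sigma^{3/4}T^{1/4}\})$ |
| Theorem 3(b) | second order | strategies observed | $\widetilde O(1)$ |
| Theorem 3(c) | first order | own feedback only | $\widetilde O(1+\sigma^{2/3}T^{1/3})$ |

### 1.1 Contributions

**Theorem (informal).** *Suppose running totals of payoff vectors are reported to within $\sigma$. Then no deterministic dynamics has a horizon-independent regret bound of order $o(\sigma\sqrt m)$, even if the players pool their information. For two players who run the same deterministic rule and observe each other's strategies, the optimal regret is $\widetilde\Theta(1+\sigma\sqrt m)$ for all $T\ge\sigma m^{5/2}$.*

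A constant accounting error thus turns $\log m$ into $\sqrt m$. With exact feedback, a player can test a direction with an arbitrarily small move. With errors, a test must shift some total by about $\sigma$. We construct games that require $\Omega(m)$ tests, each of which costs about $\sigma/\sqrt m$ in regret that cannot be recovered.

The lower bounds use resisting oracles (Nemirovski and Yudin, 1983; Nemirovski, 1992), which Kornowski and Shamir (2024) applied to matrix games. The symmetry argument for identical rules is standard in distributed computing (Angluin, 1980).

The upper bound borrows multiplicative optimism and a power potential from Soleymani and Piliouras (2026). Its dyadic averaging, and its use of a payoff model learned along the trajectory, are adapted from Karmarkar et al. (2026). To our knowledge, the lower bounds and the treatment of the errors are new.

## 2 Preliminaries

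For a nonnegative vector $z$, write $\|v\|_z^2=\sum_a z(a)v(a)^2$. Products $\odot$, powers and maxima of vectors are coordinatewise. The letters $c,C$ and the notation $O(\cdot)$ refer to universal constants.

For distributions, let $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. The square $H^2$ is subadditive over products and is at most the KL divergence. Moreover $\|p-p'\|_1\le2H(p,p')$, and for $\bar p\ge\max\{p,p'\}$,
$$\sum_a\frac{(p(a)-p'(a))^2}{\bar p(a)}\le4H(p,p')^2.\tag{1}$$

### 2.1 Games and regret

There are $N\ge2$ players, with $m\ge2$ actions each and utilities in $[0,1]$. In round $t$, player $i$ plays $x_{i,t}\in\Delta^m$. The vector $u_{i,t}$ lists the expected utility of each of its actions against the other players' strategies. Its regret is
$$\mathrm{Reg}_i(T)=\max_{q\in\Delta^m}\sum_{t\le T}\langle u_{i,t},q-x_{i,t}\rangle .$$
We drop $i$ when the player is fixed.

If $u_t-v_t=W_t-W_{t-1}$ with $W_0=0$, and $x_0=x_1$, summation by parts gives
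$$\sum_{t\le T}\langle u_t-v_t,q-x_t\rangle=\langle W_T,q-x_T\rangle+\sum_{t\le T}\langle W_{t-1},x_t-x_{t-1}\rangle.\tag{2}$$

### 2.2 Inexact accounts

Fix $0<\sigma\le1$, and let $\mathsf S$ map a sequence to its running sums. After round $t$, a player receives a report $\tilde u_t$ in place of $u_t$. The feedback has **order $r$** if
$$\|(\mathsf S^r(\tilde u-u))_t\|_\infty\le\sigma\qquad\text{for all }t.$$
Subject to this condition, the errors may depend on the history. First order means that every running total is correct to within $\sigma$. Order $r$ is the form of error produced by $r$-th order sigma-delta quantization (Daubechies and DeVore, 2003). Regret always refers to the true payoffs.

A **dynamics** is any rule that chooses the next strategy profile from the past reports of all players. It is **anonymous** if all players apply the same deterministic rule to their own reports and, optionally, to the list of their opponents' past strategies. ECHO-OFTRL and the other constant-regret dynamics cited above are anonymous.

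Our lower bounds use two players. Further players can be given constant utilities and no influence. Actions can be duplicated, so a construction may use fewer than $m$ of them.

## 3 Games and dynamics with inexact accounts

### 3.1 The hard games

The first family is zero-sum. Player 1, with strategy $x$, receives $\frac12+f$. Player 2, with strategy $y$, receives $\frac12-f$. Here
$$f(x,y)=\sum_{j=1}^K\gamma_j\,y(j)\,\langle h_j-\zeta\mathbf 1,x\rangle.\tag{3}$$
The vectors $h_j\in[-1,1]^m$ are hidden, and the scales $\gamma_j$ decrease geometrically. The remaining actions of player 2 are idle: they give $f=0$.

The second family is symmetric. Against a strategy $x$, the payoff vector is
$$\tfrac12\mathbf 1+\tfrac18(\beta h_0+Ay-y),\qquad y=x-\mathbf 1/m,\qquad A=\sum_{j\ge1}h_jv_j^\top.\tag{4}$$
Here $0<\beta\le1$, and $(h_j)_{j\ge0}$ and $(v_j)_{j\ge1}$ are orthonormal systems. Since $\|y\|_2\le1$, all utilities lie in $[0,1]$.

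### 3.2 A base learner

Fix the horizon $T$ and set $L=2+\lceil\log_2(mT)\rceil$. For $s\in\mathbb R^m_{>0}$, let $F(s)=\|1/s\|_L$, and let $z(s)\in\Delta^m$ be proportional to $s^{-L-1}$.

The learner has a parameter $\rho$ and receives vectors with $\|v_t\|_\infty\le\rho$. It starts from $v_0=0$ and $s_0=2^8L\rho\,\mathbf 1$. In round $t$, put $z=z(s_{t-1})$ and $\kappa_t=8LF(s_{t-1})$, and write $v^\circ=v-\langle z,v\rangle\mathbf 1$. The learner plays
$$x_t=z\odot(\mathbf 1+\kappa_tv_{t-1}^\circ).$$
Let $\omega_t=\|v_t^\circ\|_z^2+\|v_{t-1}^\circ\|_z^2$, and let $2^j$ be the largest power of two dividing $t$. The update is
$$g_t=v_t^\circ-\frac{\kappa_t\omega_t}2\mathbf 1,\qquad s_t=\frac1{j+1}\Big(\sum_{l=0}^js_{t-2^l}-g_t\Big).\tag{5}$$

Call a sequence of distributions $p_1,\dots,p_T$ **$\Lambda$-regular** if

- $\|\max_tp_t\|_1\le\Lambda$, and
- $\sum_kH(p_{a_k},p_{b_k})^2\le\Lambda$ whenever $a_1\le b_1\le a_2\le b_2\le\cdots$.

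**Lemma 1.** *Let $\Lambda=CL^5$ for a sufficiently large $C$. For every input sequence, every $T'\le T$ and every $q\in\Delta^m$,*
$$\sum_{t\le T'}\langle v_t,q-x_t\rangle\le2^8L^2\rho+\frac1{28\rho}\sum_{t\le T'}\|v_t-v_{t-1}\|_{x_t}^2.$$
*The strategies are $\Lambda$-regular. The product of the strategies of at most $N$ such learners is $N\Lambda$-regular.*

### 3.3 Estimating the payoffs

Suppose now that strategies are observed and $r\in\{1,2\}$. Fix a player. Let $p_t$ be its opponents' joint distribution over their $M=m^{N-1}$ profiles. Put
$$P_t=\sum_{s\le t}p_s,\qquad\bar p_t=\max_{s\le t}p_s,\qquad\bar x_t=\max_{s\le t}x_s.$$
Action $a$ has an unknown row of utilities $U_a\in[0,1]^M$.

Let $\mathcal C_{a,t}\ni U_a$ be the polytope of rows in $[0,1]^M$ that are consistent with the reports through round $t$. Differences of consistent rows lie in
$$\mathcal D_t=\{d\in[-1,1]^M:\ |\langle d,(\mathsf S^rp)_s\rangle|\le2\sigma\text{ for all }s\le t\}.$$

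A **cover** is a sequence of quadratic forms $0=\mathcal Q_0\le\mathcal Q_1\le\cdots$ such that $\mathcal Q_t$ is determined by $p_1,\dots,p_t$ and
$$\langle d,P_t\rangle^2\le\mathcal Q_t(d)\qquad\text{for all }d\in\mathbb R^M.$$
Its **cost** is $\sum_{t\le T}\sup_{\mathcal D_t}(\mathcal Q_t-\mathcal Q_{t-1})$.

The player starts from $w_{a,0}=0$. After round $t$ it computes, with a fixed tie-breaking rule,
$$w_{a,t}\in\operatorname*{argmin}_{w\in\mathcal C_{a,t}}\Big\{\frac{2\bar x_t(a)}\rho\mathcal Q_{t-1}(w-w_{a,t-1})-(x_t(a)-x_{t-1}(a))\langle w,P_{t-1}\rangle\Big\}.\tag{6}$$
It then gives the base learner the vector with entries
$$v_t(a)=\langle w_{a,t},P_t\rangle-\langle w_{a,t-1},P_{t-1}\rangle.$$

**Lemma 2.** *Suppose all players do this with $\rho=9\sqrt{N+\Gamma}$, using covers whose cost is at most $\Gamma$ on every $N\Lambda$-regular sequence. Then $\mathrm{Reg}_i(T')=O(\Lambda\sqrt{N+\Gamma})$ for all $i$ and all $T'\le T$.*

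**Lemma 3.** *There are covers with the following costs on $N\Lambda$-regular sequences:*

1. *$O(1+\sigma^2NML)$, for $r=1$;*
2. *$O\big(N\Lambda(1+\sigma^{3/4}T^{1/4})^2\big)$, for $r=1$;*
3. *$O(N\Lambda L)$, for $r=2$.*

### 3.4 Main results

**Theorem 1.** *(a) Let $m\ge8$. For every deterministic dynamics there are a two-player zero-sum game, first-order feedback and a horizon $T\le m^m$ such that*
$$\max_i\mathrm{Reg}_i(T)\ge\sigma\sqrt m/320.$$
*(b) Let $m\ge C$. For every randomized dynamics there are such a game and feedback for which, with probability at least $1/2$, some player's regret reaches $c\sigma m^{1/4}/\log m$ at some horizon.*

**Theorem 2.** *For every anonymous dynamics and every $T\ge1$, there are a symmetric two-player game and first-order feedback such that*
$$\mathrm{Reg}_1(T)\ge\frac c{\log m}\min\{\sigma\sqrt m,\ \sigma^{4/5}T^{1/5}\}.$$

**Theorem 3.** *For every $T$ there are anonymous dynamics with the following regret bounds, for every player of every game and at every time $T'\le T$.*

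*(a) With first-order feedback and observed strategies,*
$$O\Big(\sqrt N\,L^8\big(1+\min\{\sigma\sqrt{m^{N-1}},\ \sigma^{3/4}T^{1/4}\}\big)\Big).$$

*(b) With second-order feedback and observed strategies, $O(\sqrt N\,L^8)$.*

*(c) With first-order feedback alone, $O\big(NL^5(1+\sigma^{2/3}T^{1/3})\big)$.*

For $N=2$ and $T\ge\sigma m^{5/2}$, Theorems 2 and 3(a) give the rate $\widetilde\Theta(1+\sigma\sqrt m)$ stated in the introduction. Theorems 2 and 3(b) show that, in this setting, two is the least order of feedback that permits polylogarithmic regret for constant $\sigma$.

**Remark (rounding).** The lower bounds persist if the adversary may only choose whether to round each total up or down to a multiple of $\sigma$. To see this, apply them with precision $\sigma/3$ to the dynamics that first rounds every reported total to the nearest such multiple. They do not cover a fixed rounding rule that the players know.

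**Remark (what remains open).** Our upper bounds carry logarithmic factors in $T$. When $m$ is unrestricted, the optimal exponent of $T$ for anonymous dynamics with first-order feedback is not determined. It lies in $[1/5,1/4]$ with observed strategies and in $[1/5,1/3]$ without them. We do not know whether Theorem 2 holds without anonymity.

## 4 Proof sketch

### 4.1 One test on each time scale

In game (3), player 1 must eventually tilt toward each $h_j$ by $\zeta\approx1/\sqrt K$. The adversary hides $h_j$ until player 2 has put total weight about $\sigma/\gamma_j$ on action $j$. That weight adds about $\sigma\zeta$ to the sum of the regrets, permanently. The scales are far enough apart that tests cannot be combined, so the total is about $\sigma\sqrt K$.

### 4.2 Identical players pay for every test

In a symmetric game, anonymous players make identical moves. In game (4), their regret in each round is then a sum of two squares. One square is large on average while hidden directions remain, and the other is large whenever a direction is tested. No separation of scales is needed, so the horizon is polynomial in $m$.

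### 4.3 Controlling the effect of the errors

By (2), errors matter through their correlation with the player's moves. That correlation is linear in the unknown utilities. The linear term in (6) takes an online gradient step on it, which tilts the model toward consistent games with larger regret. The price is the square root of the cost of the cover. Regularity of the opponents' play keeps that cost small.

## References

- O. Abbadi, R. Laraki, P. Mertikopoulos. Constant regret in general games via higher-order optimism. arXiv:2609.04113, 2026.
- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- D. Angluin. Local and global properties in networks of processors. STOC, 1980.
- Y. Dagan, N. Eisen, L. Erez, T. Koren. Optimistic Hedge in general-sum games: Fundamental limits and regret bounds via temporal approximation. arXiv:2611.07078, 2026.
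- C. Daskalakis, M. Fishelson, N. Golowich. Near-optimal no-regret learning in general games. NeurIPS, 2021.
- I. Daubechies, R. DeVore. Approximating a bandlimited function using very coarsely quantized data. Annals of Mathematics, 2003.
- G. Farina, I. Anagnostides, H. Luo, C.-W. Lee, C. Kroer, T. Sandholm. Near-optimal no-regret learning dynamics for general convex games. NeurIPS, 2022.
- J. Ha, H. Luo. Cautiously adaptive optimistic Hedge in general-sum games. arXiv:2611.41020, 2026.
- S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. Econometrica, 2000.
- I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.
- M. Liu, G. Farina, A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.
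- A. Nemirovski. Information-based complexity of linear operator equations. Journal of Complexity, 1992.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Soleymani, G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.
- V. Syrgkanis, A. Agarwal, H. Luo, R. Schapire. Fast convergence of regularized learning in games. NeurIPS, 2015.
- T. Tsuchiya. Minimax optimal regret in matrix games. arXiv:2611.31149, 2026.
- T. Tsuchiya, S. Ito, H. Luo. Corrupted learning dynamics in games. COLT, 2025.

## A Proof of Theorem 1

**Lemma 4.** *Given $B\subseteq[m]$ and $k$ vectors in $\mathbb R^m$, there is $h\in[-1,1]^m$ that is supported on $B$, is orthogonal to those vectors, and has $\|h\|_2^2\ge|B|-k$.*

*Proof.* A vertex of the polytope of such vectors has at least $|B|-k$ coordinates equal to $\pm1$. ∎

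### A.1 Deterministic dynamics

Use game (3) with
$$K=\lfloor m/8\rfloor,\qquad\zeta=\frac1{10\sqrt K},\qquad\tau_j=(4K)^{j-1},\qquad\gamma_j=\frac\sigma{4\tau_j}.$$
All utilities lie in $[0,1]$. Let $X_t$ and $Y_t$ be the running sums of the two players' strategies.

**The adversary.** There are $K$ consecutive stages. In stage $j$, the adversary reports the running totals of the game in which $h_j,\dots,h_K$ are replaced by zero. The stage ends with the first round $t$ in which $Y_t(j)\ge\tau_j$ or $t=K\tau_j$. Its *checkpoints* are the positive multiples of $\tau_j$ up to that round. After the last stage, the reported totals are exact.

At the end of stage $j$, the adversary chooses $h_j$ by Lemma 4. It makes $h_j$ orthogonal to $\mathbf 1$, to $h_1,\dots,h_{j-1}$, and to $X_t$ at every checkpoint. These are at most $2K\le m/4$ constraints. The permitted support is
$$B_j=\{a:|b_{j-1}(a)|\le\sqrt{8K}\},\qquad b_j=\sum_{l\le j}\frac{m\,h_l}{\|h_l\|_2^2}.$$

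We claim that $\|h_j\|_2^2\ge m/2$. If this holds for the earlier indices, orthogonality gives $\|b_{j-1}\|_2^2\le2mK$. Hence $|B_j|\ge3m/4$, and Lemma 4 gives the claim for $j$.

The choice of supports also gives $\|b_K\|_\infty\le\sqrt{8K}+2\le5\sqrt K$. Therefore $q=(\mathbf 1+2\zeta b_K)/m$ is a strategy, and $\langle h_j,q\rangle=2\zeta$ for every $j$.

**The reports are valid.** Stage $j-1$ ends before round $\tau_j$. Throughout stage $j$, we thus have $Y_t(j)\le\tau_j+1$ and $t\le K\tau_j$. The error in player 1's totals is at most
$$\sum_{l\ge j}\gamma_lY_t(l)\le2\gamma_j\tau_j+\gamma_{j+1}t\le\frac\sigma2+\frac\sigma{16}.$$
For player 2, the error in coordinate $l\ge j$ is $\gamma_l|\langle h_l,X_t\rangle|$, and the other coordinates are exact. For $l>j$, the error is at most $\gamma_{j+1}t\le\sigma/16$. For $l=j$, round $t$ is fewer than $\tau_j$ rounds past a checkpoint or past time zero. So the error is at most $\gamma_j\tau_j=\sigma/4$.

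**The regret.** Extend $f$ bilinearly. Since the game is zero-sum,
$$\mathrm{Reg}_1(t)+\mathrm{Reg}_2(t)=\max_xf(x,Y_t)-\min_yf(X_t,y).$$
Take $x=q$, and take $y$ to be an idle action or an action $j$. The right side is then at least
$$\zeta\sum_j\gamma_jY_t(j)+\max\Big\{0,\ \max_j\gamma_j\big(\zeta t-\langle h_j,X_t\rangle\big)\Big\}.\tag{7}$$

If some stage $j$ ends at $t=K\tau_j$, then $\langle h_j,X_t\rangle=0$, and the second term is at least $\zeta K\sigma/4$ at that time. Otherwise $Y_t(j)\ge\tau_j$ for all $j$ when the last stage ends, and the first term is at least $\zeta K\sigma/4$.

In both cases some player has regret at least $\sigma\sqrt K/80\ge\sigma\sqrt m/320$, at a time at most $K\tau_K\le m^m$. ∎

### A.2 Randomized dynamics

Give player 1 only $n=2\lfloor m/4\rfloor$ actions. With $\ell=\log n$, set
$$K=\Big\lfloor\frac{\sqrt{n/\ell}}{12}\Big\rfloor,\qquad\zeta=\frac1{24\sqrt{K\ell}},\qquad\tau_j=n^2(4K)^{j-1},\qquad\gamma_j=\frac\sigma{4\tau_j}.$$
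For each action $a$ of player 1, give player 2 an extra action $a'$ with $f(x,a')=\frac12(2/n-x(a))$.

Draw the $h_j$ in advance, with $h_j(2a)=-h_j(2a-1)$ independent uniform signs. For any $w$ independent of $h_j$, Hoeffding's inequality gives
$$|\langle h_j,w\rangle|\le6\sqrt\ell\,\|w\|_2\tag{8}$$
except with probability $2n^{-9}$.

Run the stages as before. The adversary switches permanently to exact totals at the first checkpoint where $|\langle h_j,X_t\rangle|>\tau_j$. Player 2's error in coordinate $j$ is then at most $2\gamma_j\tau_j=\sigma/2$, and the other error bounds are unchanged. So the reports are always valid.

Let $b=\sum_jh_j$. In the run with no switch, play through stage $j$ is independent of $h_j$. By a union bound, the following hold together with probability at least $1/2$:

- (8) holds for $w=X_t$ at every checkpoint of stage $j$ of that run, for all $j$;
- (8) holds for $w=b-h_j$, for all $j$;
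- $\|b\|_\infty\le6\sqrt{K\ell}$.

Assume this event. Since $\|b-h_j\|_2\le K\sqrt n$, we have $\langle h_j,b\rangle\ge n/2$. Thus $q=(\mathbf 1+4\zeta b)/n$ is a strategy with entries at most $2/n$, and $\langle h_j,q\rangle\ge2\zeta$. The bound (7) therefore still holds. The extra actions also show that the sum of the regrets is at least $\frac12(\|X_t\|_\infty-2t/n)$.

If $\|X_t\|_\infty\le4t/n$ at a checkpoint, then $\|X_t\|_2\le2K\tau_j/\sqrt n$, and (8) prevents a switch there. So if a switch occurs, the sum of the regrets at that time is at least $t/n\ge n$. If no switch occurs, the two cases of Section A.1 give a sum of at least $\frac\sigma4(\zeta K-1)$.

Finally, $\zeta K=\Theta(n^{1/4}\ell^{-3/4})$. Averaging over the $h_j$ gives one fixed game with the stated property. ∎

## B Proof of Theorem 2

Replace $m$ by $\min\{m,\lfloor(T/\sigma)^{2/5}\rfloor\}$, duplicating actions. It suffices to prove a bound of order $\sigma\sqrt m/\log m$ when $T\ge\sigma m^{5/2}$.

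Regret $1/2$ can always be forced in the original action set: give utility 1 to an action whose initial probability is at most $1/2$, and utility 0 to the rest. We may therefore assume $\sigma\sqrt m>4$. Set
$$K=\lfloor m/8\rfloor,\quad\lambda=4\sqrt{\log m},\quad\theta=\frac{\sigma\sqrt m}\lambda,\quad\beta=\frac1{\lambda m},\quad T_0=\Big\lceil\frac{2K\theta}\beta\Big\rceil.$$
Since $K\theta/\beta=\sigma Km^{3/2}\ge1$, we have $T_0\le3K\theta/\beta\le\min\{T,m^3\}$.

**The adversary.** Both players receive the same reports, so they play the same strategy $x_t$. Let $y_t=x_t-\mathbf 1/m$ and $Y_t=\sum_{s\le t}y_s$.

The adversary builds game (4), starting from $A=0$. It *commits* in round $t$ if three conditions hold: $t\le T_0$; it has made fewer than $K$ commitments; and $Y_t$ is at distance at least $\theta$ from the span of the current vectors $v_l$. The $j$-th commitment, at time $t_j$, proceeds as follows.

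1. Let $v_j$ be the normalized component of $Y_{t_j}$ orthogonal to $v_1,\dots,v_{j-1}$.
2. By Lemma 4, take a unit vector orthogonal to $\mathbf 1,h_0,\dots,h_{j-1},v_1,\dots,v_j$, with entries at most $\sqrt{2/m}$ in absolute value. Multiply it by an independent uniform sign $\epsilon_j$ to obtain $h_j$.
3. Add $h_jv_j^\top$ to $A$.

The vector $h_0$ is chosen as in step 2 before play begins. In every round, after any commitment, the adversary reports the running total computed from the current $A$. Below, $A$ is the final matrix, and $\Pi$ is the projection onto the orthogonal complement of all the $v_j$.

**The comparator.** Define $c_0=\beta$ and $c_j=\langle v_j,\sum_{l<j}c_lh_l\rangle$, and let $y^*=\sum_jc_jh_j$. Since $v_j\perp h_l$ for $l\ge j$, we have $c_j=\langle v_j,y^*\rangle$. Hence
$$y^*=\beta h_0+Ay^*,\qquad\|\Pi y^*\|_2^2=\sum_{j\ge0}c_j^2-\sum_{j\ge1}c_j^2=\beta^2.$$
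Bessel's inequality for the vector $\sum_{l<j}c_lh_l$ gives $\sum_{l=1}^jc_l^2\le\sum_{l=0}^{j-1}c_l^2$. Thus $|c_j|\le\beta$.

**Choosing the signs.** Suppose each $\alpha_j$ is determined by the signs preceding $\epsilon_j$, and $\sum_j\alpha_j^2\le\alpha^2$ always. The exponential supermartingale bound gives
$$\Pr\Big[\Big|\sum_j\epsilon_j\alpha_j\Big|>\lambda\alpha\Big]\le2e^{-\lambda^2/2}=2m^{-8}.$$
We apply this to two kinds of sums.

- Each coordinate of $y^*$ is such a sum, with $\alpha=\beta\sqrt{2(K+1)/m}\le\beta$.
- The error in the reported total in round $t$ is, up to sign, $\frac18\sum_{j:t_j>t}\langle v_j,Y_t\rangle h_j$. By the commitment rule, $\sum_{j:t_j>t}\langle v_j,Y_t\rangle^2\le\theta^2$. So each coordinate is such a sum, with $\alpha=\frac18\theta\sqrt{2/m}$. For $t\ge T_0$ the error is zero.

There are at most $m(m^3+1)$ sums. Some choice of signs therefore makes every error at most $\sigma$ and gives $\|y^*\|_\infty\le\lambda\beta=1/m$. Fix such a choice. Then the feedback has first order, and $q=\mathbf 1/m+y^*$ is a strategy.

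**The regret.** Let $e_t=y^*-y_t$. The payoff vector is $\frac12\mathbf 1+\frac18(I-A)e_t$, and $\|Ae_t\|_2^2=\|e_t\|_2^2-\|\Pi e_t\|_2^2$. Therefore
$$\langle u_t,q-x_t\rangle=\tfrac18\langle(I-A)e_t,e_t\rangle=\tfrac1{16}\big(\|(I-A)e_t\|_2^2+\|\Pi e_t\|_2^2\big).\tag{9}$$

First suppose there are $K$ commitments, and put $t_0=0$ and $Y_0=0$. The vector $Y_{t_j}$ lies in the span of $v_1,\dots,v_j$, which is orthogonal to $h_j$. Hence
$$\Big\langle h_j,\sum_{t_{j-1}<t\le t_j}(I-A)e_t\Big\rangle=\langle v_j,Y_{t_j}-Y_{t_{j-1}}\rangle\ge\theta.$$
Summing over $j$ gives $\sum_{t\le T_0}\|(I-A)e_t\|_2\ge K\theta$.

If there are fewer than $K$ commitments, then $\|\Pi Y_{T_0}\|_2<\theta$. In that case
$$\sum_{t\le T_0}\|\Pi e_t\|_2\ge T_0\beta-\theta\ge K\theta.$$

The quantity in (9) is nonnegative in every round. In both cases, Cauchy–Schwarz yields
$$\mathrm{Reg}_1(T)\ge\frac{K^2\theta^2}{16T_0}\ge\frac{K\theta\beta}{48}\ge\frac{c\,\sigma\sqrt m}{\log m}.\qquad∎$$

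## C Proof of Theorem 3

### C.1 Proof of Lemma 1

**Geometry.** Let $\Psi(s)=\log\sum_as(a)^{-L}=L\log F(s)$, and let $\pi\in\Delta^m$ be proportional to $s^{-L}$. Then $1/s=F\pi^{1/L}$ and $m^{1/L}\le2$. Consequently
$$\pi/s=\nu z(s)\quad\text{with }\nu\in[F/2,F],\qquad\nabla\Psi=-L\nu z(s).$$

Let $D$ be the Bregman divergence of $\Psi$, and let $\pi'$ correspond to $s'$. The inequality $y-1\ge\log y$ gives
$$D(s',s)\ge\mathrm{KL}(\pi\|\pi')\ge H(\pi,\pi')^2.$$
In particular, $\Psi$ is convex.

The vector $\sqrt z$ is the normalization of $(\sqrt\pi)^{1+1/L}$, whose Euclidean norm is at least $1/\sqrt2$. The power map is $4/3$-Lipschitz on $[0,1]$. It follows that
$$H(z(s),z(s'))^2\le16\,D(s',s).\tag{10}$$

**One round.** We show by induction that $s_t>0$ and $F(s_t)\le F(s_0)\le1/(128L\rho)$. Assume this for all earlier rounds, and write $s=s_{t-1}$ and $F=F(s)$.

Then $\kappa_t\le1/(16\rho)$, so $x_t$ is a strategy with $x_t\ge\frac78z$. We also have
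$$\|g_t\|_\infty\le3\rho,\qquad|g_t|/s\le\frac1{32L},\qquad\|g_t\|_z^2\le2\omega_t.$$
For $|y|\le1/(32L)$, Taylor's theorem gives $(1-y)^{-L}\le1+Ly+L^2y^2$. Since $1/s\le F$,
$$\Psi(s-g_t)-\Psi(s)\le L\nu\langle z,g_t\rangle+L^2\nu F\|g_t\|_z^2.$$
Now $\langle z,g_t\rangle=-4LF\omega_t$. We conclude that
$$\Psi(s)-\Psi(s-g_t)\ge\frac{\kappa_t^2\omega_t}{64},\qquad D(s-g_t,s)\le\frac{\kappa_t^2\omega_t}{32}.\tag{11}$$
By (5), $s_t$ is an average of $s-g_t$ and earlier states. Convexity of $\Psi$ completes the induction.

**Regret.** Let $J=\lfloor\log_2T\rfloor$ and $[t]_l=2^l\lfloor t/2^l\rfloor$. The recursion (5) gives
$$\sum_{l=0}^Js_{[t]_l}=(J+1)s_0-\sum_{\tau\le t}g_\tau.$$
The left side is positive, so $\sum_{\tau\le t}g_\tau\le Ls_0$. The same identity shows that $s_t\le(L+T)s_0$. Finally,
$$v_t-\langle x_t,v_t\rangle\mathbf 1=g_t+\frac{\kappa_t}2\|v_t^\circ-v_{t-1}^\circ\|_z^2\,\mathbf 1.$$
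Summing, and using $\kappa_t\le1/(16\rho)$ and $z\le\frac87x_t$, proves the regret bound.

**Regularity.** Consider $\Phi_t=\sum_{l=0}^J\Psi(s_{[t]_l})$. Since $s_t\le(L+T)s_0$, it decreases by $O(L^3)$ in total. With $j$ as in (5),
$$\Phi_{t-1}-\Phi_t=\Psi(s_{t-1})-\Psi(s_{t-1}-g_t)+D(s_{t-1}-g_t,s_t)+\sum_{l=1}^jD(s_{t-2^l},s_t).$$
By (10) and (11), both $\sum_t\kappa_t^2\omega_t$ and $\sum_t\sum_{l:\,2^l\mid t}H(z(s_t),z(s_{t-2^l}))^2$ are $O(L^3)$.

We also have $H(x_t,z(s_{t-1}))^2\le\kappa_t^2\omega_t$, and each index occurs in at most $2L$ dyadic pairs. Therefore
$$\mathcal E(x):=\sum_{t=1}^{T-1}\ \sum_{l:\,2^l\mid t}H(x_{t+1},x_{t+1-2^l})^2=O(L^4).$$
For a product of at most $N$ such sequences, subadditivity gives $\mathcal E=O(NL^4)$.

We finish with the Rademacher–Menshov argument. Every integer interval is a union of at most $2L$ nonoverlapping dyadic intervals, and an initial interval is a union of at most $L$. Apply Cauchy–Schwarz to the increments of $\sqrt{p_t}$ over these intervals. For any sequence $p$ of distributions, this gives
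$$\sum_kH(p_{a_k},p_{b_k})^2\le2L\,\mathcal E(p),\qquad\|\max_tp_t\|_1\le2+2L\,\mathcal E(p).\qquad∎$$

### C.2 Proof of Lemma 2

Let $W_t(a)=\langle U_a-w_{a,t},P_t\rangle$. Then $u_t-v_t=W_t-W_{t-1}$. Since $U_a-w_{a,t}\in\mathcal D_t$, we have $\|W_t\|_\infty\le4\sigma$. Hence $\|v_t\|_\infty\le9\le\rho$, and Lemma 1 applies to every player. In particular, each player's cover has cost at most $\Gamma$. All sums below run over $t\le T'$.

**The correlation term.** Fix $a$ and suppress it. Put
$$\mu_t=\frac{2\bar x_t(a)}\rho,\qquad\alpha_t=x_t(a)-x_{t-1}(a),\qquad\delta_t=\mathcal Q_{t-1}(w_t-w_{t-1}).$$
The row $U$ is feasible in (6), so optimality of $w_t$ gives
$$\alpha_t\langle U-w_t,P_{t-1}\rangle\le\mu_t\big[\mathcal Q_{t-1}(U-w_{t-1})-\mathcal Q_{t-1}(U-w_t)-\delta_t\big].$$
The quantity $\varepsilon_t=\langle w_t-w_{t-1},P_{t-1}\rangle$ satisfies $\varepsilon_t^2\le\delta_t$. Thus $\alpha_t\varepsilon_t\le\alpha_t^2/(2\mu_t)+\mu_t\delta_t/2$.

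Let $E_t=\mathcal Q_t(U-w_t)$, and let $\Gamma_t$ be the $t$-th term in the cost of the cover. Then $\mathcal Q_{t-1}(U-w_t)\ge E_t-\Gamma_t$. The sets $\mathcal D_t$ decrease, so $0\le E_t\le\Gamma$. Since $\mu_t$ is nondecreasing,
$$\sum_t\mu_t(E_{t-1}-E_t+\Gamma_t)\le2\mu_{T'}\Gamma.$$
Add these inequalities and sum over $a$. Using (1) and the regularity of $x$, we obtain
$$\sum_t\langle W_{t-1},x_t-x_{t-1}\rangle\le\frac{4\Lambda\Gamma}\rho+\rho\Lambda-\frac1\rho\sum_{t,a}\bar x_t(a)\delta_{a,t}.\tag{12}$$

**The variation term.** We have $v_t(a)=\langle w_t,p_t\rangle+\varepsilon_t$, so $|\varepsilon_t|\le10$. For $t\ge2$,
$$v_t(a)-v_{t-1}(a)=\langle w_t,p_t-p_{t-1}\rangle+\langle w_t-w_{t-1},2P_{t-1}-P_{t-2}\rangle-\varepsilon_{t-1}.$$
The first term is at most $2H(p_t,p_{t-1})$ in absolute value, and the second is at most $3\sqrt{\delta_t}$. Hence
$$(v_t(a)-v_{t-1}(a))^2\le14\big(H(p_t,p_{t-1})^2+\delta_t+\varepsilon_{t-1}^2\big).$$
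Moreover,
$$x_t(a)\varepsilon_{t-1}^2\le\bar x_{t-1}(a)\delta_{t-1}+100\big(\bar x_t(a)-\bar x_{t-1}(a)\big).$$
Regularity of $x$ and $p$ now gives
$$\frac1{28\rho}\sum_t\|v_t-v_{t-1}\|_{x_t}^2\le\frac{O(N\Lambda)}\rho+\frac1\rho\sum_{t,a}\bar x_t(a)\delta_{a,t}.\tag{13}$$

The last terms of (12) and (13) cancel. By (2) and Lemma 1, the regret is $O(\Lambda\rho+\Lambda(N+\Gamma)/\rho)$. ∎

### C.3 Proof of Lemma 3

**The first cover.** We use the determinant-doubling argument familiar from linear bandits (Abbasi-Yadkori et al., 2011). Start with $\Sigma=I/M$. In round $t$, add $P_tP_t^\top$ to $\Sigma$ if $P_t^\top\Sigma^{-1}P_t>1$. Then set $\mathcal Q_t(d)=d^\top\Sigma d$. This is a cover.

Each addition at least doubles $\det\Sigma$, and the eigenvalues stay in $[1/M,1+T^3]$. So there are $O(NML)$ additions. Each costs at most $4\sigma^2$, and the initial form costs at most 1.

**The other two covers.** Fix $\theta\ge2$. Let $n_*$ be the largest power of two that is at most $(T\theta^2)^{1/3}$. Call a power of two $n\le n_*$ *admissible* at time $t$ if $3n\le t$ and
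$$H(p_s,p_{s'})\le\theta/n\qquad\text{for all }s,s'\in(t-3n,t].$$
For $t\ge3$, the value $n=1$ is admissible.

At each time $t\ge3$, take the largest admissible $n$ and let $k=\lfloor t/n\rfloor$. Permanently *activate* the intervals $I=(kn-n,kn]$ and $I'=(kn-2n,kn-n]$. Write $f_I$ for the average of $P_s$ over $s\in I$, and set
$$\mathcal Q_t(d)=1000\Big(\theta^2\|d\|_{\bar p_t}^2+\sum_{I\text{ active}}\langle d,f_I\rangle^2\Big).$$

We check that this is a cover. For $t\le2$, we have $|\langle d,P_t\rangle|\le2\|d\|_{\bar p_t}$. For $t\ge3$ and $s\in(t-3n,t]$, (1) gives
$$\big|\langle d,P_s\rangle-\langle d,P_t\rangle+(t-s)\langle d,p_t\rangle\big|\le6\theta\|d\|_{\bar p_t}.$$
The averages of $t-s$ over $I$ and $I'$ differ by $n$, and the first is at most $2n$. Average the display over each interval and eliminate $\langle d,p_t\rangle$. This gives
$$|\langle d,P_t\rangle|\le3|\langle d,f_I\rangle|+2|\langle d,f_{I'}\rangle|+30\theta\|d\|_{\bar p_t}.$$
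Cauchy–Schwarz yields $\langle d,P_t\rangle^2\le\mathcal Q_t(d)$.

Next we count the active intervals of length $n$. Suppose $n<n_*$ and $(kn-n,kn]$ is activated. At that time $2n$ was not admissible. So either $k\le5$, or the window $(kn-6n,kn+2n)$ contains two times whose distributions are more than $\theta/(2n)$ apart in $H$. For $k$ in a fixed residue class modulo 8, these windows are disjoint. By regularity, the number of active intervals of length $n$ is at most
$$5+32\,n^2N\Lambda/\theta^2.\tag{14}$$
The same bound holds for $n=n_*$, since $T/n_*\le8n_*^2/\theta^2$.

For $r=1$, every $d\in\mathcal D_t$ satisfies $|\langle d,f_I\rangle|\le2\sigma$ for each active $I$. By (14), the cost is
$$O\big(N\Lambda\theta^2+\sigma^2L+\sigma^2N\Lambda(T/\theta)^{2/3}\big).$$
With $\theta=2+\sigma^{3/4}T^{1/4}$, this is $O(N\Lambda\theta^2)$.

For $r=2$, the vector $nf_I$ is a difference of two values of $\mathsf S^2p$. Hence $|\langle d,f_I\rangle|\le4\sigma/n$. Take $\theta=2$. By (14), each of the $O(L)$ lengths contributes $O(N\Lambda)$ to the cost. ∎

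### C.4 Completing the proof

Parts (a) and (b) follow from Lemmas 2 and 3. In part (a), the players use whichever of the first two covers has the smaller cost bound.

For part (c), each player holds its strategy fixed on blocks of $B=\lceil\sigma^{2/3}T^{1/3}\rceil$ rounds. It runs the base learner once per block, with $\rho=3B$, on the sum $v_k$ of the reports in block $k$. Indexing by blocks,
$$\|v_k-v_{k-1}\|_\infty\le2B\,H(p_k,p_{k-1})+4\sigma\qquad(k\ge2).$$
Lemma 1 bounds the regret with respect to the reports by $O(N\Lambda B+\sigma^2T/B^2)$.

By (2), regularity and Cauchy–Schwarz, the true regret exceeds this by at most $2\sigma+2\sigma\sqrt{\Lambda T/B}$. An incomplete block adds at most $B$. Since $\sigma^2T\le B^3$, the total is $O(N\Lambda B)$. ∎
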